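# Dwell-Time-Free Adaptive Attitude Control for Foldable Quadrotors with Measured Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** A foldable quadrotor changes its inertia in flight, and the adaptive attitude controller of Patnaik and Zhang for this switched system must wait between switches. We remove the waiting time. In their model, where the angular velocity is continuous at a switch, we prove asymptotic tracking from every initial state, for every measured switching signal and every square-integrable disturbance. The controller estimates six physically consistent parameters per configuration and needs no bound on the inertia. Its gain, its torque and the error energy have bounds that do not depend on the switching signal. A variant attains any prescribed asymptotic accuracy under bounded disturbances of unknown size. We then treat disturbance-free folding that conserves angular momentum, with switching times $t_j$ announced slightly in advance. A second controller has finite error energy whenever the reference rate satisfies $\sum_j|\Omega_d(t_j)|^3<\infty$. For uniformly separated switches with uniformly nonsingular inertia jumps, no bounded torque achieves finite error energy otherwise. Throughout, the state is measured exactly, the torque is unsaturated, and $\Omega_d$ is $C^2$ with $\Omega_d,\dot\Omega_d$ bounded.

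## I. Introduction

A quadrotor that folds its arms can pass through gaps narrower than its nominal span [1]. Each fold changes the inertia, which is seldom known accurately. The attitude loop is therefore a switched system with unknown parameters.

Patnaik and Zhang [2] combine the geometric controller of [3] with the physically consistent adaptation of [4] and analyze the loop with multiple Lyapunov functions [5]. Their main result [2, Prop. 8] states asymptotic tracking when the extreme eigenvalues of each inertia are known, the attitude error starts in a sublevel set, and a configuration is re-entered only after the error has contracted by a given factor. The last condition acts as a dwell time. Disturbances with a known bound are handled by a discontinuous term [2, Prop. 12].

Similar restrictions are common in switched adaptive control. Asymptotic tracking for switched linear systems is obtained in [6] under a dwell time. For aerial manipulators, the recent design [7] needs no model structure, but it uses acceleration feedback, neglects state jumps, and gives ultimate boundedness under an average dwell-time condition. Arbitrary switching can be tolerated if one accepts a residual error [8] or sliding-mode control [9]. A mode-independent Lyapunov function can also be obtained by overparametrization. One can weight a matrix of controller gains by the unknown input matrix [10], or estimate the coefficients of the acceleration, as [11] does for constant inertia. The estimates then need not describe a rigid body. Smoothly varying unknown inertia is treated in [12].

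We are not aware of an earlier attitude controller that combines arbitrary switching, exact convergence, bounded gain and physically consistent estimates. Under the standing assumptions of Section II, we treat three scenarios.

1. For the model of [2] with measured switching and square-integrable disturbances, we remove the dwell time, the eigenvalue information and the restriction on the initial state. The transient bounds are uniform in the switching signal (Proposition 6, the main result).
2. For the same model with bounded disturbances and a possibly wrong configuration signal, we obtain any prescribed asymptotic accuracy (Proposition 9).
3. For disturbance-free folding that conserves angular momentum, with announced switching times, we replace the dwell time by a summability condition on the reference. It is also necessary for finite error energy with bounded torque when the switches are uniformly separated and nonsingular (Propositions 12 and 13).

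Most ingredients are known. We use a proportional term in the adaptation, as in immersion and invariance [13], [14], a regressor evaluated on the reference [15], a Bregman divergence [4], and quaternion hysteresis [16]. We also use dead-zone gain adaptation [17], [18], switched leakage [10], and a passive identifier [19] written for the momentum, as in momentum observers [20]. The main new step is Lemma 5. There the proportional term is matched to the potential of the feedback, so that the Lyapunov function does not contain the active inertia.

Section II states the problem and Section III defines the errors. Section IV treats the first two scenarios and Section V the third. Section VI discusses the limits of the results, and Section VII concludes.

## II. Problem Statement

Let $R\in\mathsf{SO}(3)$ be the attitude and $\Omega$ the body angular velocity, and write $[x]_\times y=x\times y$. The dynamics are

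$$
\dot R=R[\Omega]_\times,\qquad H(t)\dot\Omega=H(t)\Omega\times\Omega+u+\Delta, \tag{1}
$$

with $(R,\Omega)$ continuous and measured exactly. The torque $u\in\mathbb R^3$ is unconstrained and $\Delta(t)$ is a disturbance.

The inertia is $H(t)=\sum_{p=1}^m a_p(t)H_p$. The *switching signal* $a(t)$ takes values in the simplex $\{a_p\ge0,\ \sum_pa_p=1\}$. It is right-continuous and piecewise constant, with finitely many jumps in each bounded interval. Nothing else is required of it. The model of [2] is the case where $a(t)$ is always a vertex. Other values describe intermediate configurations at no cost in parameters.

*Assumption 1:* Each unknown $H_p$ is physically consistent, that is, $\Sigma_p=\frac12\operatorname{tr}(H_p)I-H_p\succ0$.

We fix $h_\pm>0$ with $h_-I\preceq H_p\preceq h_+I$. The controller does not use them.

*Assumption 2:* The reference satisfies $\dot R_d=R_d[\Omega_d]_\times$ with $\Omega_d\in C^2$, $|\Omega_d|\le\omega_1$ and $|\dot\Omega_d|\le\omega_2$. The controller receives $R_d,\Omega_d,\dot\Omega_d,\ddot\Omega_d$.

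The parameters are $m$-tuples $\vartheta=(S_1,\dots,S_m)$ of symmetric $3\times3$ matrices, with the trace inner product. A star denotes the adjoint, and $\vartheta\succ0$ means that every $S_p\succ0$. Put

$$
H(t;\vartheta)=\sum_pa_p(t)\big(\operatorname{tr}(S_p)I-S_p\big),\qquad
Y(t)\vartheta=H(t;\vartheta)\dot\Omega_d+\Omega_d\times H(t;\vartheta)\Omega_d. \tag{2}
$$

The true parameter is $\theta=(\Sigma_1,\dots,\Sigma_m)$, so $H(t)=H(t;\theta)$. The torque that follows the reference exactly is $u_d=H\dot\Omega_d+\Omega_d\times H\Omega_d$.

## III. Error Definitions

Let $E=R_d^TR$ and $e_\Omega=\Omega-E^T\Omega_d$. Let $q=(q_0,e)$ be a unit quaternion of $E$. We use the standard relations

$$
\dot q_0=-\tfrac12e\cdot e_\Omega,\qquad \dot e=\tfrac12(q_0I+[e]_\times)e_\Omega,\qquad Ee=e,\qquad \|E-I\|=2|e|. \tag{3}
$$

In particular $|\dot e|\le|e_\Omega|/2$. The error $e_R=\frac12(GE-E^TG)^\vee$ of [2], with $G$ positive diagonal, satisfies $|e_R|\le2\|G\||e|$.

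Fix $c,\lambda>0$ and define

$$
s=e_\Omega+ce,\qquad g=(1+|s|)s,\qquad N=\big(|g|^2+c^2|e|^2\big)^{1/2}, \tag{4}
$$

$$
W(q,e_\Omega)=\tfrac12|s|^2+\tfrac13|s|^3+2c\lambda(1-q_0). \tag{5}
$$

The gradient of the first two terms with respect to $s$ is $g$.

The sign of $q$ is chosen by hysteresis, following [16]. Fix $\delta\in(0,4c\lambda)$. We continue $q$ by continuity, and replace it by $-q$ (a *flip*) as soon as

$$
\Gamma:=W(q,e_\Omega)-W(-q,e_\Omega)\ge\delta. \tag{6}
$$

A flip lowers $W$ by at least $\delta$ and leaves $\Gamma\le-\delta$.

*Lemma 3:* (a) Let $H(t)$ in (1) be any measurable symmetric matrix with $h_-I\preceq H(t)\preceq h_+I$. Between flips,

$$
H\dot s=u-u_d+\Delta+r,\qquad |r|\le b\,h_+N, \tag{7}
$$

where $b=2+2A+(3A^2+2\omega_2)/c$ and $A=c+2\omega_1$.

(b) We have $|s|^2\le2W$ and $|e|^2\le W/(c\lambda)$. There is a constant $C_W$, depending only on $c,\lambda,\delta$, such that $W\le C_WN^2$ whenever $\Gamma\le\delta$.

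*Proof:* See Appendix A. ∎

## IV. Controller Design and Stability Analysis

We first give the controller and one dissipation inequality. Both cases of this section follow from that inequality.

### A. Control law and a mode-independent Lyapunov function

For $\mu>0$ and $\vartheta\succ0$, let $\psi(\vartheta)=\sum_p\big(\frac12\operatorname{tr}S_p^2-\mu^2\log\det S_p\big)$. This is the log-determinant potential of [4] plus a quadratic term. Its gradient has components $S_p-\mu^2S_p^{-1}$. The inverse of the gradient is

$$
f(\eta)_p=\tfrac12\Big(\eta_p+(\eta_p^2+4\mu^2I)^{1/2}\Big)\succ0. \tag{8}
$$

The map $f$ is smooth on the whole parameter space, so the estimate $\hat\theta=f(\eta)$ is physically consistent for every $\eta$. For $\vartheta\succ0$, define the Bregman divergence

$$
D_\vartheta(\eta)=\psi(\vartheta)-\psi(f(\eta))-\langle\eta,\vartheta-f(\eta)\rangle. \tag{9}
$$

Section IV-C also uses a leakage term. Choose $0<\varsigma_-\le\varsigma_+$, and let $\mathcal C=\{\vartheta:\varsigma_-I\preceq S_p\preceq\varsigma_+I\ \text{for all }p\}$ and $\mathcal K=f^{-1}(\mathcal C)$. The Euclidean projection $\Pi$ onto the compact convex set $\mathcal K$ clips the eigenvalues of each $\eta_p$. Put $\ell(\eta)=\eta-\Pi(\eta)$.

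*Lemma 4:* The function $D_\vartheta$ is nonnegative and convex, has compact sublevel sets, and satisfies $\nabla D_\vartheta(\eta)=f(\eta)-\vartheta$. If $\vartheta\in\mathcal C$, then

$$
\langle f(\eta)-\vartheta,\ell(\eta)\rangle\ge\max\Big\{0,\ D_\vartheta(\eta)-\max_{\mathcal K}D_\vartheta\Big\}. \tag{10}
$$

*Proof:* See Appendix B. ∎

Choose any $\gamma,\rho,k_0>0$ and $\nu,\varepsilon\ge0$, and write $x_+=\max\{x,0\}$. The controller is

$$
\begin{aligned}
u&=Y\hat\theta-kg,\qquad \hat\theta=f(\eta),\qquad \eta=\xi-\gamma Y^*s,\\
\dot\xi&=\gamma\dot Y^*s-\gamma\lambda Y^*g-\nu\ell(\eta),\\
\dot k&=\rho\,(N^2-\varepsilon^2)_+,\qquad k(0)=k_0.
\end{aligned} \tag{11}
$$

The value $\eta(0)$ is arbitrary. At each switch and each flip, $\xi$ is reset so that $\eta$ stays continuous. Appendix C gives $Y^*$ explicitly. The law uses no acceleration measurement, yet almost everywhere

$$
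\dot\eta=-\gamma Y^*(\dot s+\lambda g)-\nu\ell(\eta). \tag{12}
$$

Between switches and flips, the closed loop is a Carathéodory equation that is locally Lipschitz in the state. A solution therefore continues as long as the state stays bounded and flips do not accumulate.

The following quantities are used only in the analysis:

$$
K=\frac{h_+^2(b+\lambda)^2}{h_-},\qquad k_*=\frac{4K}{\lambda},\qquad
B(k)=\frac{\lambda}{4\rho}\int_k^\infty\Big(\frac{k_*}{x}-1\Big)_+dx. \tag{13}
$$

The function $B$ is nonnegative, nonincreasing, and zero for $k\ge k_*$.

*Lemma 5:* Suppose Assumption 2 holds. Let $H(t)$ be as in Lemma 3(a), not necessarily related to the signal $a$ used in (11). Let $\Delta$ be locally square integrable. Fix $\vartheta\succ0$ and set

$$
v=u-Y\vartheta,\qquad d=\Delta+Y\vartheta-u_d,\qquad U=W+\frac{D_\vartheta(\eta)}{\gamma k}+B(k).
$$

Then $U$ is unchanged by a switch and drops by at least $\delta$ at a flip. Almost everywhere,

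$$
\dot U\le-\frac\lambda4N^2-\frac{|v|^2}{2h_+k}+\frac{|d|^2}{h_-k}+\frac{K\varepsilon^2}{k}\mathbf 1_{\{k<k_*\}}-\frac{\nu}{\gamma k}\langle\hat\theta-\vartheta,\ell(\eta)\rangle. \tag{14}
$$

*Proof:* The function $U$ depends only on $(q,e_\Omega,\eta,k)$. A switch changes none of these, and a flip changes only $q$. This gives the first two claims.

Let $V=W+D_\vartheta/(\gamma k)$ and $\mathcal L=(\nu/\gamma)\langle\hat\theta-\vartheta,\ell(\eta)\rangle$. Since $Y(\hat\theta-\vartheta)=v+kg$, Lemma 4 and (12) give

$$
\dot D_\vartheta/\gamma=-(v+kg)\cdot(\dot s+\lambda g)-\mathcal L.
$$

By (3)–(5), $\dot W=g\cdot\dot s+c\lambda\,e\cdot(s-ce)$. In $k\dot V$ the two terms $kg\cdot\dot s$ cancel, and the term containing $\dot k$ is nonpositive. Hence

$$
k\dot V\le-v\cdot(\dot s+\lambda g)-\lambda k\,(N^2-c\,e\cdot s)-\mathcal L. \tag{15}
$$

Here $c\,e\cdot s\le c|e||g|\le N^2/2$.

By (7), $H(\dot s+\lambda g)=v+z$, where $z=r+\lambda Hg+d$ satisfies $|z|\le h_+(b+\lambda)N+|d|$. Young's inequality in the inner product defined by $H^{-1}$ gives

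$$
-v\cdot(\dot s+\lambda g)\le-\tfrac12v^TH^{-1}v+\tfrac12z^TH^{-1}z\le-\frac{|v|^2}{2h_+}+KN^2+\frac{|d|^2}{h_-}.
$$

Insert this in (15), divide by $k$, and use $K=\lambda k_*/4$:

$$
\dot V\le-\frac\lambda4N^2+\frac\lambda4\Big(\frac{k_*}k-1\Big)N^2-\frac{|v|^2}{2h_+k}+\frac{|d|^2}{h_-k}-\frac{\mathcal L}k.
$$

Finally, $\dot B=-\frac\lambda4(k_*/k-1)_+(N^2-\varepsilon^2)_+$. The sum of $\dot B$ and the second term on the right is at most $\frac\lambda4(k_*/k-1)_+\varepsilon^2$, which is at most $K\varepsilon^2\mathbf 1_{\{k<k_*\}}/k$. This proves (14). ∎

The proof never differentiates $H(t)$, which is why the rate of switching plays no role.

### B. Case with unknown inertia and square-integrable disturbances

*Proposition 6:* Suppose Assumptions 1 and 2 hold and $\Delta\in L^2$. Apply (11) to (1) with the true switching signal, with $\nu=\varepsilon=0$, and with any $c,\lambda,\mu,\gamma,\rho,k_0>0$. For any initial state, define

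$$
J=W(0)+\frac{D_\theta(\eta(0))}{\gamma k_0}+B(k_0)+\frac{\|\Delta\|_{L^2}^2}{h_-k_0},\qquad \bar k=k_0+\frac{4\rho J}{\lambda}.
$$

Then, for every switching signal, the solution exists for all $t\ge0$ and has at most $J/\delta$ flips. It satisfies

$$
W\le J,\qquad k\le\bar k,\qquad D_\theta(\eta)\le\gamma\bar kJ, \tag{16}
$$

$$
\int_0^\infty N^2\,dt\le\frac{4J}\lambda,\qquad \int_0^\infty|u-u_d|^2\,dt\le2h_+\bar kJ. \tag{17}
$$

The signals $\Omega,\xi,\hat\theta,u$ are bounded uniformly in the switching signal. Moreover, $R_d^TR\to I$ and $e_\Omega\to0$.

*Proof:* Take $\vartheta=\theta$ in Lemma 5, so that $d=\Delta$ and $v=u-u_d$. Let $n(t)$ be the number of flips in $[0,t]$. Integrating (14) and using $k\ge k_0$, we obtain on the interval of existence

$$
U(t)+\delta\,n(t)+\int_0^t\Big(\frac\lambda4N^2+\frac{|u-u_d|^2}{2h_+k}\Big)dt'\le J. \tag{18}
$$

This bounds $W$, $n$ and $\int N^2$. Since $\dot k\le\rho N^2$, we get $k\le\bar k$. The other bounds in (16) and (17) then follow from (18).

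By Lemmas 3(b) and 4, $s$ and $\eta$ stay in compact sets that do not depend on $a$. The map $Y$ is bounded uniformly in $a$. Hence so are $\hat\theta$, $u$, $\xi=\eta+\gamma Y^*s$ and $\Omega=s-ce+E^T\Omega_d$. The solution is therefore global.

By (17), $s$, $e$ and $e_\Omega$ are in $L^2$. By (7), (17) and (3), so are $\dot s$ and $\dot e$. After the last flip, $|s|^2$ and $|e|^2$ are thus integrable functions with integrable derivatives, so they tend to zero. Consequently $e_\Omega=s-ce\to0$ and $\|E-I\|=2|e|\to0$. ∎

*Remark 7:* Convergence needs no gain condition. If rough inertia bounds are available, one can choose $k_0\ge k_*$, so that $B(k_0)=0$. For $\Delta=0$, (16) then also gives Lyapunov stability of the tracking and parameter errors, uniformly in $a$. If in addition $W(0)=0$, then $\sup W$ and both integrals in (17) are $O(1/\gamma)$ as $\gamma\to\infty$, again uniformly in $a$.

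*Remark 8:* The proof of Lemma 5 applies to any bounded piecewise $C^1$ map $Y$. An $L^2$ error in $Y\theta-u_d$ can therefore be absorbed into $d$. In particular, boundedness and convergence persist if the measured switching signal is wrong on a set of finite measure. They also persist if $\Omega_d$ is only $C^1$, as in [2]. In that case, replace $\dot\Omega_d$ in $Y$ by a held value that is refreshed, with a reset of $\xi$, whenever its error reaches $\exp(-t)$.

### C. Case with bounded disturbances and an unreliable switching signal

Persistent disturbances can make the estimates drift, so we now use the leakage term.

*Proposition 9:* Suppose Assumption 2 holds. Let $H(t)$ in (1) be any measurable symmetric matrix with $h_-I\preceq H(t)\preceq h_+I$, and let $\Delta$ be bounded. Apply (11) with $\nu>0$, $\varepsilon\ge0$ and any switching signal $a$, correct or not. Then, from every initial state:

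1. The solution is global, $\Omega,\eta,u$ are bounded, and $\limsup_{t\to\infty}N\le\varepsilon$.
2. If $\varepsilon>0$, the gain $k$ is bounded.
3. Suppose also that $H(t)=H(t;\theta)$ with $\theta\in\mathcal C$, that $\Delta\in L^2$, and that $\varepsilon=0$ or $k_0\ge k_*$. Then all conclusions of Proposition 6 hold.

*Proof:* Fix any $\vartheta\in\mathcal C$. The signal $d$ in Lemma 5 is bounded. Put $\alpha=\min\{\nu,\lambda/(4C_W)\}$, and note that $B(k)\le k_*B(k_0)/k$ for $k\ge k_0$. Then (14), (10) and Lemma 3(b) give a constant $C_1$ with

$$
\dot U\le-\alpha U+C_1/k. \tag{19}
$$

Hence $U$, $N$ and $\dot k$ are bounded. There are at most $(U(0)+C_1T/k_0)/\delta$ flips in $[0,T]$. Since $D_\vartheta\le\gamma kU$, the state is bounded on bounded intervals, and the solution is global. The gain is nondecreasing, so there are two cases.

*Suppose $k\to\infty$.* By (19), $U\to0$, and hence $W\to0$ and $N\to0$. If $\varepsilon>0$, this makes $k$ eventually constant, a contradiction. This proves 2).

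It remains to bound $\eta$ and $u$ in this case. Flips eventually stop, because each needs $W\ge\delta$. For large $t$ we have $\dot k\le\alpha k/2$, so

$$
\tfrac{d}{dt}(kU)\le-\tfrac\alpha2kU+C_1.
$$

Thus $D_\vartheta\le\gamma kU$ is bounded, and so is $\eta$. By (7), $H\dot s+kg$ is now bounded. It follows that $\frac d{dt}|s|\le-k|s|/h_++C_2$ almost everywhere, for some $C_2>0$. For large $t$ we also have $\dot k|s|\le k$, and therefore

$$
\tfrac d{dt}(k|s|)\le k\big(C_2+1-k|s|/h_+\big).
$$

So $k|s|$ is bounded, and hence $u$ is bounded.

*Suppose $k$ is bounded.* Then $\eta$ and $u$ are bounded. By (7) and (3), $N$ and $\Gamma$ are Lipschitz between flips, with a uniform constant. From one flip to the next, $\Gamma$ rises by at least $2\delta$, so flips are separated by a fixed positive time.

If $\limsup N>\varepsilon$, there are consequently infinitely many disjoint intervals of a fixed length on which $N-\varepsilon$ exceeds a fixed positive number. The last line of (11) then gives $k\to\infty$, a contradiction. This completes 1).

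For 3), take $\vartheta=\theta$. The last term of (14) is nonpositive by (10), and the term containing $\varepsilon$ vanishes. So (18) holds, and the proof of Proposition 6 applies unchanged. ∎

*Remark 10:* Statements 1) and 2) are of the type known from [17], [18], and need no prior bound on $H$ or $\Delta$. Statement 3) shows that the same controller can retain exact tracking with bounded gain in the nominal case. With $\varepsilon=0$, statement 1) gives the convergence stated in [2, Prop. 12], under arbitrary switching and without a disturbance bound or a sliding-mode term. The torque then stays bounded, but $k$ may not.

## V. Control-Aware Trajectory under Conservation of Angular Momentum

Model (1) keeps $\Omega$ continuous at a switch. A fast fold driven by internal forces conserves the angular momentum instead. We therefore also consider

$$
\dot R=R[\Omega]_\times,\qquad \dot L=L\times\Omega+u,\qquad L=H(t)\Omega, \tag{20}
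$$

with $(R,L)$ continuous. Now $\Omega$ jumps at the switching times $0<t_1<t_2<\cdots$. The planner in [2] delays a fold until the attitude error has settled. For (20), we show that it suffices to keep the reference rate small at the folds.

*Assumption 11:* A number $\varpi>\omega_2$ is known. The switching signal is measured, and each switching time is announced at least $T_0=\omega_1/\varpi$ in advance.

Let $\Omega_c(t)$ be the projection of $\Omega_d(t)$ onto the ball about the origin of radius $\varpi\min_j|t-t_j|$. If there are no switches, put $\Omega_c=\Omega_d$. Switching times farther than $T_0$ from $t$ do not affect $\Omega_c(t)$, so it can be computed online.

Continue $q$ by continuity, without flips. Put $\hat H=H(t;f(\eta))$ and $Z\vartheta=H(t;\vartheta)\Omega$. For any constants $k,\kappa,\gamma>0$, define

$$
\begin{aligned}
L_r&=\hat H\Omega_c-ke, & y&=\hat H\Omega-L_r,\\
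u&=\dot L_r+\Omega\times L_r-\kappa y, & \dot\eta&=-\gamma Z^*y.
\end{aligned} \tag{21}
$$

The derivative $\dot L_r$ is computed from (3), $\dot\eta$ and $\dot\Omega_c$. It does not involve $\dot\Omega$.

*Proposition 12:* Suppose Assumptions 1, 2 and 11 hold. For every initial state and every switching signal, the solution of (20), (21) is global. The signals $\Omega,\eta,u$ are bounded uniformly in the switching signal. There is a constant $C$, independent of that signal and of $T$, such that

$$
\int_0^T\big(|e|^2+|e_\Omega|^2\big)dt\le C\Big(1+\sum_{t_j\le T+T_0}|\Omega_d(t_j)|^3\Big). \tag{22}
$$

If $\sum_j|\Omega_d(t_j)|^3<\infty$, then $R_d^TR\to I$ and $e_\Omega\to0$.

*Proof:* Projection onto a centered ball is 1-Lipschitz in the point and in the radius. So $\Omega_c$ is $(\omega_2+\varpi)$-Lipschitz, and it vanishes at every $t_j$. For fixed $\vartheta$, the map $t\mapsto H(t;\vartheta)\Omega_c(t)$ is therefore Lipschitz, uniformly in $a$. In particular, $L_r$ does not jump at a switch.

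If $t_j$ is a switching time nearest to $t$, then

$$
|\Omega_d(t)-\Omega_c(t)|=\big(|\Omega_d(t)|-\varpi|t-t_j|\big)_+\le\big(|\Omega_d(t_j)|-(\varpi-\omega_2)|t-t_j|\big)_+. \tag{23}
$$

The left side is zero if $|t-t_j|\ge T_0$. Squaring and integrating gives

$$
\int_0^T|\Omega_d-\Omega_c|^2dt\le\frac{2}{3(\varpi-\omega_2)}\sum_{t_j\le T+T_0}|\Omega_d(t_j)|^3. \tag{24}
$$

Let $\tilde L=L_r-L$. From (20) and (21),

$$
\dot{\tilde L}=\tilde L\times\Omega+\kappa y,\qquad y=Z(f(\eta)-\theta)-\tilde L.
$$

The function $V_0=|\tilde L|^2/(2\kappa)+D_\theta(\eta)/\gamma$ is continuous at switches and satisfies

$$
\dot V_0=\tilde L\cdot y-Z(f(\eta)-\theta)\cdot y=-|y|^2.
$$

Its initial value is bounded independently of $a$. Hence $\tilde L$, $\eta$ and $\int|y|^2$ are uniformly bounded. Since $f(\eta)$ stays in a compact set of positive definite tuples, there are uniform constants $\hat h_\pm>0$ with $\hat h_-I\preceq\hat H\preceq\hat h_+I$. It follows in turn that $L_r$, $L$, $\Omega$, $y$, $\dot\eta$, $\dot L_r$ and $u$ are uniformly bounded. The solution is therefore global.

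By (21), $\Omega-\Omega_c=\hat H^{-1}(y-ke)$. Since $Ee=e$, we have $e\cdot e_\Omega=e\cdot(\Omega-\Omega_d)$. Thus

$$
\frac d{dt}\,2(1-q_0)\le-\frac{k}{\hat h_+}|e|^2+|e|\Big(\frac{|y|}{\hat h_-}+|\Omega_c-\Omega_d|\Big).
$$

Young's inequality, $0\le1-q_0\le2$ and (24) give the bound in (22) for $e$. The bound for $e_\Omega$ follows from (3) and

$$
e_\Omega=(\Omega-\Omega_c)+(\Omega_c-\Omega_d)+(I-E^T)\Omega_d. \tag{25}
$$

Now suppose that the series converges. Both $e$ and $L-H\Omega_c=H\hat H^{-1}(y-ke)$ are Lipschitz and square integrable, so they tend to zero. By (23), $\Omega_c-\Omega_d\to0$. Then (25) gives $e_\Omega\to0$. ∎

The next result shows that the exponent three cannot be improved.

*Proposition 13:* Suppose Assumptions 1 and 2 hold. Suppose there are $\tau,\beta>0$ such that $t_{j+1}-t_j\ge\tau$ and $|(H(t_j)-H(t_j^-))x|\ge\beta|x|$ for all $j$ and $x$. If some bounded measurable torque gives $\int_0^\infty(|e|^2+|e_\Omega|^2)\,dt<\infty$ in (20), then $\sum_j|\Omega_d(t_j)|^3<\infty$.

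*Proof:* Let $\chi=L-H\Omega_d=H(\Omega-\Omega_d)$, which is in $L^2$ by (3). Since $L\cdot\dot L=L\cdot u$, the function $|L|$ is Lipschitz. Hence $(|L|-h_+\omega_1)_+\le|\chi|$ is Lipschitz and square integrable, and so it is bounded. It follows that $L$ and $\dot L$ are bounded.

Between switches, $\chi$ is therefore $\Lambda$-Lipschitz for some $\Lambda$. Enlarge $\Lambda$ so that $\beta\omega_1/(4\Lambda)\le\tau/2$, and put $w_j=|\Omega_d(t_j)|$.

The jump of $\chi$ at $t_j$ has norm at least $\beta w_j$, so one of its one-sided limits has norm at least $\beta w_j/2$. For $j\ge2$, it follows that $|\chi|\ge\beta w_j/4$ on an open interval of length $\beta w_j/(4\Lambda)$ adjacent to $t_j$. These intervals are disjoint, and hence

$$
\frac{\beta^3}{64\Lambda}\sum_{j\ge2}w_j^3\le\int_0^\infty|\chi|^2dt<\infty.\qquad\blacksquare
$$

*Remark 14:* A planner can meet the condition of Proposition 12 by imposing $\Omega_d(t_j)=0$, without knowing any settling time. At hover the condition holds for every switching signal, and no announcement is needed because $\Omega_c=0$. Proposition 13 applies even to a torque designed with full knowledge of the inertias and of all future switches.

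## VI. Results and Discussion

The results of this letter are analytical, and we report no simulations. Two further statements explain the form of Proposition 6. The first uses classical parametric resonance to show that the switching condition of [2] cannot simply be deleted.

*Proposition 15:* For every $k_R,k_\Omega>0$ and every positive diagonal $G$, there are two inertias and a periodic switching signal for which hover in (1) is unstable under the adaptive law of [2, Sec. IV-B]. This holds with $\Delta=0$ and exact initial estimates.

*Proof:* Take $R_d=I$, $H_1=hI$ and $H_2=4hI$, and consider rotations by an angle $x$ about the third axis. The update in [2] is driven by the linear functional $S\mapsto e_A\cdot(S\Omega\times\Omega)$, where $e_A$ is a combination of $e_R$ and $e_\Omega$. This functional vanishes, since $e_A$ and $\Omega$ lie on the same axis. So the estimates stay exact and $u=-k_Re_R-k_\Omega e_\Omega$.

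Put $k'=k_R(G_{11}+G_{22})/2$, and measure time in units of $\sqrt{h/k'}$. The linearized motion is

$$
m(t)x''+\zeta x'+x=0,\qquad m(t)\in\{1,4\},\qquad \zeta=k_\Omega/\sqrt{k'h}.
$$

Alternate $m=1$ for time $\pi/2$ with $m=4$ for time $\pi$. At $\zeta=0$ the monodromy matrix is $\operatorname{diag}(-2,-\frac12)$. For large $h$, one Floquet multiplier therefore lies outside the unit circle, and hover is unstable. ∎

The second statement shows why the switching signal is measured.

*Proposition 16:* Consider (1) under Assumptions 1 and 2, with $\Delta=0$ and $\dot\Omega_d$ uniformly continuous. Suppose there are infinitely many switches, with $t_{j+1}-t_j\ge\tau>0$ and $|u_d(t_j)-u_d(t_j^-)|\ge\beta>0$. Then no torque that is uniformly continuous on some $[T,\infty)$ gives $(e,e_\Omega)\to0$.

*Proof:* Suppose that one does. By (7), $H\dot e_\Omega-(u-u_d)\to0$. For fixed $\tau'\in(0,\tau)$, the means of $u-u_d$ over $(t_j-\tau',t_j)$ and over $(t_j,t_j+\tau')$ therefore tend to zero.

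On these intervals, $u$ and $u_d$ have a modulus of continuity that is independent of $j$. Taking $\tau'$ small and then $j$ large places $u(t_j)$ within $\beta/3$ of both $u_d(t_j)$ and $u_d(t_j^-)$. This is a contradiction. ∎

In this setting, the controller of Proposition 9 with constant $a$ and $\varepsilon=0$ must have $k\to\infty$. Otherwise its torque would be uniformly continuous after the last flip. With the correct signal, Proposition 6 keeps the gain bounded, because the feedforward term supplies the required jumps.

The results have limits. We do not analyze measurement noise, which the resets in (11) may accumulate under very fast switching. Torque saturation and the position loop are also outside the analysis. Section V assumes $\Delta=0$ and does not exclude a transient unwinding of the quaternion.

## VII. Conclusion

For the switched attitude model of [2] with a measured configuration, asymptotic adaptive tracking needs no dwell time, no inertia bounds and no restriction on the initial state. A proportional term in the adaptation gives a Lyapunov function that is unchanged by switches, while the estimates remain physically consistent. When folds conserve angular momentum, are announced, and are free of disturbances, cubic summability of the reference rate at the folds suffices for finite error energy. It is necessary for bounded torques and uniformly separated, nonsingular folds. Extending both designs to noisy measurements and saturated rotors remains open.

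## Appendix

### A. Proof of Lemma 3

(a) Since $\dot E=E[e_\Omega]_\times$, we have $\dot e_\Omega=\dot\Omega-E^T\dot\Omega_d+e_\Omega\times E^T\Omega_d$. Substituting (1) gives (7) with

$$
r=(H\Omega\times\Omega-H\Omega_d\times\Omega_d)+H\big[(I-E^T)\dot\Omega_d+e_\Omega\times E^T\Omega_d+c\dot e\big].
$$

Put $x=\Omega-\Omega_d=s-ce+(E^T-I)\Omega_d$. Then $|x|\le|s|+A|e|$. Since $|e|\le1$, also $|x|^2\le2|s|^2+2A^2|e|$. Using (3) and $|e_\Omega|\le|s|+c|e|$, we obtain

$$
\begin{aligned}
|r|/h_+&\le2\omega_1|x|+|x|^2+2\omega_2|e|+\tfrac A2|e_\Omega|\\
&\le2|s|^2+2A|s|+(3A^2+2\omega_2)|e|.
\end{aligned}
$$

The right side is at most $bN$, because $|s|+|s|^2=|g|\le N$ and $|e|\le N/c$.

(b) The first two bounds follow from (5) and $|e|^2=1-q_0^2\le2(1-q_0)$.

For the last bound, note that $\frac12|s|^2+\frac13|s|^3\le\frac12|g|^2$. If $q_0\ge0$, then $1-q_0\le|e|^2\le N^2/c^2$. Along any sequence with $q_0<0$ and $N\to0$, we have $q_0\to-1$ and $e,e_\Omega\to0$, so $\Gamma\to4c\lambda>\delta$. Hence $N\ge N_0$ on the set $\{q_0<0,\ \Gamma\le\delta\}$ for some $N_0>0$. On that set, $1-q_0\le2N^2/N_0^2$. ∎

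### B. Proof of Lemma 4

Let $\psi^\sharp$ be the convex conjugate of $\psi$, whose gradient is $f$. Then $D_\vartheta(\eta)=\psi(\vartheta)+\psi^\sharp(\eta)-\langle\eta,\vartheta\rangle$. This gives convexity and the gradient formula.

Put $\hat S_p=f(\eta)_p$ and $X_p=S_p^{1/2}\hat S_p^{-1}S_p^{1/2}$. Expanding (9) gives

$$
D_\vartheta(\eta)=\sum_p\Big[\tfrac12\operatorname{tr}\big((\hat S_p-S_p)^2\big)+\mu^2\big(\operatorname{tr}X_p-\log\det X_p-3\big)\Big].
$$

The function $x-\log x-1$ is nonnegative and tends to infinity as $x\to0$ or $x\to\infty$. So $D_\vartheta\ge0$, and a bound on $D_\vartheta$ bounds both $\hat S_p$ and $\hat S_p^{-1}$. It therefore bounds $\eta_p=\hat S_p-\mu^2\hat S_p^{-1}$.

Now let $\vartheta\in\mathcal C$. In an orthonormal eigenbasis of $\eta_p$, both $\ell(\eta)_p$ and $\hat S_p$ are diagonal. If the $i$-th diagonal entry of $\ell(\eta)_p$ is positive, then $(\hat S_p)_{ii}>\varsigma_+\ge(S_p)_{ii}$. If it is negative, then $(\hat S_p)_{ii}<\varsigma_-\le(S_p)_{ii}$. So the inner product in (10) is nonnegative. By convexity, it is also at least $D_\vartheta(\eta)-D_\vartheta(\Pi(\eta))$. ∎

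### C. The adjoints $Y^*$ and $Z^*$

For a $3\times3$ matrix $M$, let $\mathcal H(M)=\operatorname{tr}(M)I-\frac12(M+M^T)$. For $x\in\mathbb R^3$,

$$
(Y^*x)_p=a_p\,\mathcal H\big(x\dot\Omega_d^T+(x\times\Omega_d)\Omega_d^T\big),\qquad (Z^*x)_p=a_p\,\mathcal H\big(x\Omega^T\big).
$$
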